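# On the Complexity of Maximum Clique Algorithms: tight chromatic-gap bounds for stable number two, and the exponential cost of optimal colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Lavnikevich showed that branch and bound algorithms for the Maximum Clique Problem that prune by vertex coloring need $\Omega(2^{0.2n})$ recursive calls. His graphs have stable number two and cost $2^\psi$ calls, where $\psi=\chi-\omega$ is the chromatic gap. We prove that on graphs of stable number two the worst case of the best such algorithm is exactly $3^\psi$ calls, and exactly $4^\psi$ if all its colorings must be optimal. With stable number three, gap one can already force $2^{\Omega(n)}$ calls.

Optimal colorings can lose much more. We construct graphs on which greedy coloring in degree order makes fewer than $n$ calls, while every such algorithm that colors optimally makes $2^{\Omega(n)}$. On a second family the two counts are $2^{o(n)}$ and $\Omega(2^{0.216n})$.

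The upper bounds assume that the search starts with a maximum clique. The lower bounds hold for every starting clique and every order of the vertices and color classes.

# 1. Introduction

A *coloring-based algorithm* for the Maximum Clique Problem keeps a current clique and a set of candidates for extending it. It colors the candidates and branches on the last color classes, until too few colors remain to beat the best known clique. We measure its *cost* by the number of recursive calls.

Lavnikevich [13] proved that every such algorithm has cost at least $2^q$ on the join of $q$ pentagons. The exponent is the *chromatic gap* of this graph, and his proof treats a coloring with the fewest colors as the algorithm's best case. This suggests two questions.

*How much can the chromatic gap force?* For stable number two, the class containing his examples, the base 2 can be raised to 3 and no further (Proposition 6.2). Among classes defined by one forbidden induced subgraph, we determine those in which the gap bounds the cost at all (Proposition 6.5).

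*Is an optimal coloring the best case in general?* It is not, even if it is supplied for free and its classes are arranged in the best order. Requiring optimal colorings changes the base from 3 to 4. For larger stable numbers it can turn the linear cost of the ordinary greedy algorithm into exponential cost (Proposition 6.3). The reason is that a coloring determines the branching vertices as well as the bound.

The exponent $0.216$ concerns optimal colorings only. We claim no new exponent in $n$ for arbitrary colorings.

## 2. Notations and Definitions

The input is a simple graph $G=(V,E)$ of order $n$, with *clique number* $\omega$, *chromatic number* $\chi$, *stable number* $\alpha$ and *chromatic gap* $\psi=\chi-\omega$. For $X\subseteq V$, the numbers $\chi(X)$ and $\omega(X)$ refer to $G[X]$.

We work in the complement $H$ of $G$. **Unless stated otherwise, edges, neighbors, cycles and matchings are those of $H$**, and $N[v]$ is the closed neighborhood in $H$. Thus cliques of $G$ are independent sets of $H$, and color classes are complete subgraphs of $H$.

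If $\alpha(G)\le2$, then $H$ is triangle-free. An optimal coloring then consists of a maximum matching together with the unmatched vertices as singletons.

A *state* is a pair $(Q,P)$ of disjoint sets such that $Q$ is a clique of $G$ and no edge of $H$ joins $Q$ to $P$. The *initial* state is $(\emptyset,V)$. The *bound* of a state is $|Q|+\chi(P)$. The state is *open* if its bound exceeds $\omega(G)$, and *closed* otherwise.

*Selecting* $v\in P$ gives the state $(Q+v,P\setminus N[v])$. *Deleting* $C\subseteq P$ gives $(Q,P\setminus C)$. We use two kinds of step.

- A *vertex step* at $v$ has two children: select $v$, or delete $v$.
- A *class step* at a class $C$ of an optimal coloring of $P$ has $|C|+1$ children: select one vertex of $C$, or delete $C$.

Since $C\subseteq N[v]$ for each $v\in C$, a class step is a succession of vertex steps.

## 3. Maximum Clique Algorithm Complexity

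The closest earlier bounds are the following.

$2^{\Omega(n)}$. Chvátal (1977) [5] proved exponential lower bounds for a broad class of recursive stable set algorithms.

$\Omega(2^{0.2n})$. Lavnikevich (2013) [13] gave explicit graphs for the coloring-based algorithms descending from Balas and Yu [2]. Further hard instances appear in [1, 4].

$O^*(15^\psi)$ and $O^*(2.3146^\psi)$. When $\alpha(G)\le2$, the gap equals the vertex cover number of $H$ minus its matching number. Razgon and O'Sullivan [20] and Lokshtanov et al. [14] obtained these running times, up to polynomial factors, for that parameter. Garg and Philip [9] obtained base 3 for a smaller parameter, using the Gallai–Edmonds decomposition as we do. These algorithms transform the instance and are not coloring-based. Our upper bounds concern coloring-based search and do not improve the fastest of these running times.

$2^{2\Gamma+2}+O(n)$. Dey, Dubey, Molinaro and Shah [7] proved this essentially tight bound for LP-based branch and bound for vertex cover, where $\Gamma$ is the additive integrality gap. For triangle-free $H$ we have $\Gamma\le\psi$, but the LP can prune states that no coloring prunes.

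Restrictions on branching are known to be costly in other settings. Examples are branching only on fractional variables [7] and branching on whole domains in constraint satisfaction [10]. A class step is analogous to the latter. McCreesh and Prosser [17] found an anomaly of greedy coloring: its bound can increase on a subgraph. We know of no earlier exponential separation between greedy coloring and all uses of optimal colorings.

## 4. Graphs of stable number two

In this section $H$ is triangle-free. We use two published theorems.

**Gallai–Edmonds theorem** [16]. *In a graph, let $D$ be the set of vertices missed by some maximum matching, let $A$ be the set of their neighbors outside $D$, and let $W$ be the rest. Deleting any vertex from a component of $D$ leaves a graph with a perfect matching. Every maximum matching matches $W$ perfectly, matches all but one vertex of each component of $D$ inside that component, and matches $A$ into $D$.*

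An *even subdivision* replaces each edge by a path with an even number, possibly zero, of inner vertices. The *barbell* consists of two disjoint triangles joined by an edge.

**Lovász's theorem** [15], which builds on work of Deming and Sterboul. *Suppose a graph has a perfect matching but no independent set containing half of its vertices. Then it has a subgraph $K$ that is an even subdivision of $K_4$ or of the barbell, such that the vertices outside $K$ have a perfect matching.*

Call a set $X$ *$r$-easy* if $\chi(X)\le r$, or if some $w\in X$ satisfies

$$\chi(X-w)\le r,\qquad \chi(X\setminus N[w])\le r-1.$$

Subsets of $r$-easy sets are $r$-easy. An odd cycle has a perfect matching after the removal of one vertex, or of three consecutive vertices. Therefore, if $Z$ is a cycle of length $2\ell+1$ in $H[X]$, then

$$\chi(X\setminus Z)\le r-\ell\quad\Longrightarrow\quad X\text{ is }r\text{-easy}.\tag{1}$$

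**Proposition 4.1.** *Let $\chi(P)=r+1>\omega(P)$. Then $P$ is $r$-easy, or $H[P]$ has an edge $uv$ such that*

(a) $\chi(P-u-v)\le r$;

(b) $\chi(P\setminus N[v])\le r-1$;

(c) *$P-v$ is $r$-easy*;

(d) *$P\setminus N[u]$ is $(r-1)$-easy.*

**Proof.** Take the sets $D,A,W$ of $H[P]$.

Suppose that a component $F$ of $D$ has an edge $xy$. A maximum matching missing $x$ shows that
$$\chi(P\setminus F)\le r+1-(|F|+1)/2.$$
The symmetric difference of perfect matchings of $F-x$ and $F-y$ contains an alternating path of even length from $x$ to $y$. With $xy$ it forms a cycle $Z$ of some length $2\ell+1$, and $F\setminus Z$ has a perfect matching. Hence $\chi(P\setminus Z)\le r-\ell$, and $P$ is $r$-easy by (1).

Otherwise $D$ is independent, so
$$\chi(P)=|D|+|W|/2,\qquad \omega(P)\ge |D|+\omega(W).$$
Thus $\omega(W)<|W|/2$, and Lovász's theorem gives a subgraph $K$ of $H[W]$. Writing $|K|=2\kappa$, we have

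$$\chi(P\setminus K)\le r+1-\kappa.\tag{2}$$

Let $v$ have degree three in $K$. The graph $K-v$ has exactly one cycle $Z$, and this cycle is odd. Let $u$ be the neighbor of $v$ on a subdivided edge leading from $v$ to $Z$. Each of the following graphs has a perfect matching.

- $K-v-Z$. It consists of paths of even order.
- $K-v-u$. Match the rest of the subdivided edge through $u$ along itself. Exactly one vertex of $Z$ is then used up, and paths of even order remain.
- $K-N_K[v]$. Do the same on every subdivided edge from $v$ to $Z$. Again only paths of even order remain.

By (1) and (2), these matchings give (c), (a) and (b), respectively.

If $u$ has degree three in $K$, then (b) holds for $u$ too, which gives (d). Otherwise $N_K[u]$ consists of $v$ and the first two inner vertices of a subdivided edge. Then $K-N_K[u]-Z$ has a perfect matching. By (1) and (2), the set $P\setminus N_K[u]$ is $(r-1)$-easy, and so is its subset $P\setminus N[u]$. ∎

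The extremal example is itself a subdivided barbell. Let $B$ consist of two pentagons $z_0z_1z_2z_3z_4$ and $z'_0z'_1z'_2z'_3z'_4$ and the path $z_0\,u\,u'\,z'_0$. Its largest independent sets have five vertices. Its only perfect matching consists of $z_0u$, $z_1z_2$, $z_3z_4$ and their mirror images.

Let $J_q$ be the join of $q$ copies of $\overline B$, so that its complement is $q$ disjoint copies of $B$. Then

$$n=12q;\quad \alpha=2;\quad \omega=5q;\quad \chi=6q;\quad \psi=q.$$

Call a state of one copy *tight* if $|Q|+\omega(P)=5$. Call it *odd* if $P$ contains one of the pentagons $Z$ and an independent set $I$, with no vertex or neighbor in $Z$, such that $|Q|+|I|=3$. An odd state is tight and has bound at least 6.

For $c\in\{3,4\}$, let $\varphi_c$ equal $c$ on the initial state, 2 on the other odd states, 1 on the other tight states, and 0 elsewhere.

**Proposition 4.2.** *In a vertex step, the sum of $\varphi_3$ over the children is at least its value on the parent. The same holds for $\varphi_4$ in a class step.*

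**Proof.** Consider a vertex step at $x$ from a non-initial state. A tight state has a tight child: follow a fixed largest independent set of $H[P]$. For an odd state there are three cases.

- If $x\in I$, selecting $x$ gives an odd state.
- If $x\notin I\cup Z$, deleting $x$ gives an odd state.
- If $x\in Z$, both children are tight, because a pentagon has an independent pair containing $x$ and another avoiding $x$.

This settles all steps from non-initial states.

The initial state is odd. As witnesses we may take the primed pentagon with $I=\{u,z_1,z_3\}$ or $I=\{u,z_2,z_4\}$, and the two mirror images. Every vertex is avoided by one of these witnesses, so deleting any one vertex leaves an odd state. Selecting $z_0$ or $z_0'$ gives a tight state, and selecting any other vertex gives an odd one. Hence a vertex step has sum at least 3.

A class step at $z_1z_2$ or $z_3z_4$ has two odd children. At $z_0u$, the two selections contribute at least $1+2$. The deletion is tight, since it leaves $\{z_1,z_3,u',z_1',z_3'\}$. By symmetry, every class step has sum at least 4. ∎

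## 5. The guarded graph

We now construct graphs whose optimal colorings put the vertices worth branching on into classes with useless ones.

Fix integers $p>h\ge1$ and $q\ge1$. Let $R$ be a triangle-free graph on $2pq$ vertices with a fixed perfect matching. Its vertices are called *guards*. Build $H$ as follows.

1. Take $R$ and $q$ disjoint grids, each with $p$ rows and $h$ columns of *cells*.
2. Join two cells of a grid if they share a row or a column.
3. Assign the $pq$ matching edges bijectively to the rows. Join each cell to the two guards of its row.

The complement $G$ is the *guarded graph*. An independent set of $H$ has at most one cell in each column, so

$$\omega(G)\le hq+\alpha(R).\tag{3}$$

Call a state *regular* if it satisfies three conditions.

- In grid $i$, the cells of $P$ form a full $p_i\times h_i$ subgrid with $p_i\ge h_i\ge1$, or there are none and we put $p_i=h_i=0$.
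- $Q$ contains no guard, and has exactly $h-h_i$ cells in grid $i$.
- The guards in $P$ have a perfect matching that includes the guard pair of every row meeting $P$.

The initial state is regular. Define $T(x,0)=T(x,x)=1$ and

$$T(x,y)=y\,T(x-1,y-1)+T(x-1,y)\qquad(x>y\ge1).$$

In particular $T(x,1)=x$, $T(3,2)=5$ and $T(4,2)=11$. Let $\Phi=\prod_iT(p_i,h_i)$ on regular states, and $\Phi=0$ elsewhere.

**Proposition 5.1.** *In a class step, the sum of $\Phi$ over the children is at least its value on the parent. Every closed regular state satisfies*

$$\sum_i(p_i-h_i)\le\alpha(R).$$

**Proof.** We need only consider a regular state. Let $P$ contain $2t$ guards. Adding each row to its guard pair in the perfect matching gives a $t$-coloring. No class can hold three guards. Hence $\chi(P)=t$, and every class of every optimal coloring holds exactly two guards.

A cell is adjacent to only two guards. So each class is either a guard pair with all the remaining cells of its row, or a pair of guards whose rows have no cells left.

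Deleting a class of the second kind leaves a regular state with the same $\Phi$, since the other classes supply the required matching.

For a class of the first kind, in grid $i$, selecting any of its $h_i$ cells removes one row, that row's two guards, and one column. The result is regular, with $i$-th factor $T(p_i-1,h_i-1)$. If $p_i=h_i$, one such child suffices. If $p_i>h_i$, deleting the class also gives a regular state, and the recurrence for $T$ proves the first claim.

Finally $t\ge\sum_i p_i$, so the bound of the state is at least $hq+\sum_i(p_i-h_i)$. The second claim follows from (3). ∎

## 6. The maximum clique algorithm (pseudo-code)

We use the scheme of [13]. It starts with some clique $Q_{max}$ and calls EXACT_MC$(\emptyset,V)$.

```
EXACT_MC(Q, P) {
    if (P is empty) { if (|Q| > |Qmax|) Qmax = Q; return; }
    (C1, ..., Ck) = COLORING(P);
    while (|Q| + k > |Qmax|) {
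        v = a vertex of Ck;
        EXACT_MC(Q + v, P \ N[v]);      // select v
        remove v from P and from Ck;    // delete v
        if (Ck is empty) k = k - 1;
    }
}
```

COLORING may return any proper coloring, with its classes in any order, and may use any information. The algorithm *colors optimally* if it always returns $\chi(P)$ classes.

The *greedy algorithm* (MCSa in [19]) sorts $V$ once by nonincreasing degree in $G$, keeping ties in input order. In each call it scans $P$ in this order and puts every vertex into the first class that admits it.

**All upper bounds below assume that the starting clique is maximum**, as it is in the example of [13]. The lower bounds do not need this assumption.

Our counting tool is a form of the Prover–Delayer argument from proof complexity; see [3].

**Proposition 6.1.** *Let $f\ge0$ be a function on states, with $f\le M$ on closed states. Suppose that in every vertex step its sum over the children is at least its value on the parent. Then every algorithm makes at least $f(\emptyset,V)/M$ calls. For algorithms that color optimally, it suffices to assume the inequality for class steps.*

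**Proof.** At an open state the loop must continue, because $k\ge\chi(P)$ and $|Q_{max}|\le\omega(G)$. Follow the run from the initial state, stopping at closed states. This gives a tree of vertex steps with closed leaves.

If the colorings are optimal, use class steps instead. The loop cannot stop before the last class is exhausted, and the remaining classes still form an optimal coloring.

In either tree the sum of $f$ over the leaves is at least $f(\emptyset,V)$. The states belonging to one call form a chain of deletions, so each call contains at most one leaf. ∎

**Proposition 6.2.** *Consider graphs with $\alpha(G)\le2$.*

(a) *Some algorithm makes at most $3^{\psi}$ calls on each of them. Every algorithm makes at least $3^{\psi}$ calls on $J_\psi$.*

(b) *Some algorithm that colors optimally makes at most $4^{\psi}$ calls on each of them. Every algorithm that colors optimally makes at least $4^{\psi}$ calls on $J_\psi$.*

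*The colorings in both upper bounds can be computed in polynomial time.*

**Proof.** For the lower bounds, let $f$ be the product of $\varphi_c$ over the copies of $B$. Each step acts within one copy, and an optimal coloring is optimal on each copy. So Proposition 4.2 gives the required inequality.

If $f\ne0$, then every copy is tight and contributes at least 5 to the bound. In a closed state no copy can then be odd, so $f=1$. Proposition 6.1 applies with $M=1$.

For the upper bounds, take an open state and put $r=\chi(P)-1$. Since $|Q|+\omega(P)\le\omega(G)$, Proposition 4.1 applies. We build a small tree whose leaves all have bound at most $|Q|+r$.

If $P$ is $r$-easy, one step at its vertex $w$ does this with two leaves. It is also a class step, because $\chi(P-w)<\chi(P)$. Otherwise take the edge $uv$ of Proposition 4.1.

- *With vertex steps*, branch at $v$. Its selection needs no further step, by 4.1(b). Its deletion needs at most one, by 4.1(c). There are at most three leaves.
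- *With class steps*, branch at $\{u,v\}$, which is a class of an optimal coloring by 4.1(a). Selecting $v$ and deleting the class need no further step. Selecting $u$ needs at most one singleton class step, by 4.1(d). There are at most four leaves.

Repeat this at every open leaf. After at most $\psi$ rounds all leaves are closed, and there are at most $3^\psi$ or $4^\psi$ of them.

It remains to make EXACT_MC follow this tree. From the state of a call, follow deletions down to a leaf, and let $D_1,\dots,D_s$ be the deleted sets. Color the candidates of that leaf optimally and append $D_s,\dots,D_1$. The loop stops no later than that leaf, so the number of calls is at most the number of leaves. With class steps each deletion lowers $\chi$ by one, so this coloring is optimal.

The vertices $u,v,w$ can be found by trying all choices and computing maximum matchings. ∎

**Proposition 6.3.** *For every $q\ge2$ there are graphs, given with an input order, that have the following properties.*

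(a) *$n=30q$. The greedy algorithm makes $4q+1$ calls. Every algorithm that colors optimally makes at least $(10/9)^q>2^{n/200}$ calls.*

(b) *$n=16q$. The greedy algorithm makes $2^{O(\sqrt n\log^{3/2}n)}$ calls. Every algorithm that colors optimally makes at least*
$$11^{\,n/16-O(\sqrt{n\log n})}=\Omega(2^{0.216n})$$
*calls.*

**Proof.** (a) Take $p=10$ and $h=1$. Let $R$ consist of independent sets $X_0,\dots,X_4$ of size $4q$, with cyclically consecutive sets completely joined. Use a perfect matching with $2q$ edges between each two consecutive sets. Give each grid two edges of each of these five types.

Here $\alpha(R)=8q$. The set $X_0\cup X_2$, together with one cell per grid guarded from $X_3$ and $X_4$, is independent. By (3), $\omega(G)=9q$.

In a regular state the $i$-th factor of $\Phi$ is $1+p_i-h_i$. If the state is closed, these factors have mean at most 9 by Proposition 5.1, so $\Phi\le9^q$. Initially $\Phi=10^q$. Proposition 6.1 gives the lower bound.

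List the cells first, and then $X_0,\dots,X_4$. In $H$, cells have degree 11 and guards have degree $8q+1$, so the greedy algorithm keeps this order. Its first coloring has, in order:

- the $q$ columns;
- $4q$ pairs from $X_0\cup X_1$;
- $4q$ pairs from $X_2\cup X_3$;
- the $4q$ singletons of $X_4$.

It therefore branches exactly on $X_4$. Selecting a vertex of $X_4$ removes $X_0$, $X_3$ and one cell. The resulting call uses $q$ colors on the cells, $4q$ on $X_1\cup X_2$, and at most $4q-1$ on $X_4$. It returns at once. The total is $4q+1$ calls.

(b) Take $p=4$ and $h=2$. By Kim's theorem [11], there is a triangle-free graph $R_0$ on $q$ vertices with $\alpha(R_0)=O(\sqrt{q\log q})$. Let $R$ be the Cartesian product of $R_0$ and $K_{4,4}$. It is triangle-free, has a perfect matching, and has minimum degree at least 4. Put $a=\alpha(R)\le8\alpha(R_0)$.

Initially $\Phi=11^q$. In a closed regular state at most $a$ factors exceed 1, by Proposition 5.1, so $\Phi\le11^a$. Proposition 6.1 gives at least $11^{q-a}$ calls.

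List the cells column by column, followed by the guards. In $H$, cells have degree 6 and guards have degree at least 6, so sorting keeps the cells first and in this order.

Consider a greedy call reached by branching only on guards. Its cells form complete rows. A grid with at least two remaining rows receives two colors, one per column. A grid with one row receives one color.

Thus all cells lie in the first $\rho$ classes, where $\rho$ is their clique number in $G$. Since $|Q|+\rho\le\omega(G)$, the loop never reaches these classes. By induction, the algorithm branches only on guards.

Different calls have different sets $Q$, all independent in $R$. There are at most $(8q+1)^a$ such sets. ∎

Proposition 6.2 has no analogue for stable number three. This follows from the textbook reduction of satisfiability to vertex cover [8] and a resolution lower bound.

**Proposition 6.4.** *There are arbitrarily large graphs with $\alpha=3$ and $\psi=1$ on which every algorithm makes $2^{\Omega(n)}$ calls. The triangles of their complements are pairwise disjoint.*

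**Proof.** Chvátal and Szemerédi [6] proved that there are unsatisfiable formulas with $s$ variables and $O(s)$ clauses, each on three distinct variables, whose resolution refutations all have size $2^{\Omega(s)}$. Take a minimally unsatisfiable subformula, with $m$ clauses. A decision tree that finds a falsified clause yields a resolution refutation of no greater size, so it has $2^{\Omega(s)}$ leaves.

Let $H$ have $s+m$ *blocks*: an edge labeled $x,\neg x$ for each variable, and a triangle labeled by its literals for each clause. Join every clause vertex to the variable vertex with the opposite label. The clause blocks are the only triangles, and $n=O(s)$.

Minimal unsatisfiability gives $\omega(G)=s+m-1$. Give weight $1/2$ to variable vertices and $1/3$ to clause vertices. Each color class has weight at most 1, so $\chi(G)=s+m$.

Turn the tree of vertex steps of a run into a decision tree. At each step, query the label of the vertex, select the vertex if the label is true, and delete it otherwise. At a closed leaf, continue by unit propagation: while some clause has two false literals and one unassigned literal, query that literal. One answer falsifies the clause, so each old leaf produces at most $s+1$ new leaves.

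We claim that this always finds a falsified clause. Otherwise we reach an assignment under which each block has a true vertex or two unassigned vertices. In a block that misses $Q$, every vertex outside $P$ is false. In each such block, put weight 1 on one true vertex or, if there is none, weight $1/2$ on two unassigned vertices.

Edges between blocks join opposite literals, so again each color class has weight at most 1. Hence $\chi(P)\ge s+m-|Q|$, which contradicts the leaf being closed. The run therefore makes at least $2^{\Omega(s)}/(s+1)$ calls. ∎

In the next statement and proof, graphs are described directly, without passing to the complement. We write $P_j$ for the path on $j$ vertices and $\cup$ for disjoint union.

**Proposition 6.5.** *Fix a graph $F$. On graphs with no induced $F$, the least possible number of calls is bounded by a function of $\psi$ if and only if $F$ is an induced subgraph of $P_4$ or of $P_3\cup K_1$. In that case $3^\psi$ calls suffice.*

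**Proof.** Graphs with no induced $P_4$ are perfect and need one call. If $G$ has no induced $P_3\cup K_1$, then each component of its complement is triangle-free or complete multipartite, by Olariu's theorem [18]. Components of the second kind contribute no gap. Apply the construction of Proposition 6.2(a) to the others.

For the converse, consider three families of gap one.

- The disjoint union of $q$ odd cycles of length greater than $\max(3,|F|)$.
- The pentagon with each vertex replaced by $q$ pairwise nonadjacent copies.
- The graphs of Proposition 6.4.

In the first two, the initial call must delete $q$ vertices before its state closes. So all three families need unboundedly many calls, and each must contain an induced $F$.

The first family forces $F$ to be a disjoint union of paths. The second has no induced $2K_2$. The third has no induced $4K_1$ or $K_2\cup2K_1$. A disjoint union of paths that avoids these three graphs is an induced subgraph of $P_4$ or of $P_3\cup K_1$. ∎

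The same graphs $F$ mark the boundary between polynomial and NP-complete coloring, as shown by Král', Kratochvíl, Tuza and Woeginger [12].

## 7. Summary of results

Table 7-1 collects the proved counts.

**Table 7-1. Number of calls when the search starts with a maximum clique**

| Graphs | $n$ | With a suitable coloring | With any optimal colorings |
|---|---|---|---|
| Join of pentagons [13] | $5\psi$ | $2^\psi$, best possible | at least $2^\psi$ |
| $J_\psi$ | $12\psi$ | $3^\psi$, best possible | at least $4^\psi$, attained |
| Proposition 6.3(a) | $30q$ | $4q+1$, greedy | more than $2^{n/200}$ |
| Proposition 6.3(b) | $16q$ | $2^{o(n)}$, greedy | $\Omega(2^{0.216n})$ |

The proof of Proposition 5.1 uses exact optimality. We leave open whether the separation survives when each coloring may use a bounded number of extra colors.
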